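\documentclass[onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,mathtools,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Mul}{\mathsf{M}}

\title{MDP Convolutional Codes with Quasi-Linear Encoding and Erasure Decoding for All Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maximum Distance Profile (MDP) convolutional codes recover the largest possible number of erasures in a sliding window of $L+1$ blocks of length $n$. With the usual algorithms, the work per transmitted symbol grows polynomially with the window size $N=(L+1)n$. We show that polylogarithmic work suffices. For every length, dimension and degree, we complete a Cauchy matrix over a base field of size $\Oh(n)$ to an explicit MDP code over an extension field. This code can be encoded online, and decoded up to its full erasure correction capability with delay at most $L$, using $(\log N)^{3+o(1)}$ base field operations per transmitted base field symbol. We also determine the optimal encoding complexity of MDP codes. At every fixed rate it is $n(\log L)^{1+o(1)}$ field operations per block as $L$ grows, and it is $\Theta(n)$ for bounded $L$.
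\end{abstract}

\section{Introduction}

Erasure codes for data streams have to restore lost symbols before a deadline. Convolutional codes are suited to this task because each transmitted block depends only on the current message block and on a few earlier ones. An $(n,k,\delta)$ convolutional code maps blocks of $k$ symbols to blocks of $n$ symbols, and its degree $\delta$ is the number of symbols the encoder has to remember. The protection available within a given delay is described by the \textbf{column distances}. They can meet their Singleton-type bound in windows of up to $L+1$ blocks, where $L=\lfloor\delta/k\rfloor+\lfloor\delta/(n-k)\rfloor$. Codes that do so are said to have a \textbf{Maximum Distance Profile (MDP)} \cite{GRS,HRS}. We write $N=(L+1)n$ for the number of symbols in such a window.

MDP codes are the streaming counterparts of MDS block codes. General constructions over large fields are given in \cite{GRS,ANP,ANNR}, and smaller fields are known to suffice for $L=1$ \cite{LCEL,Chen,SQF}. Their algorithms are much less developed than those of block codes. Reed--Solomon codes can be encoded and decoded in quasi-linear time. By contrast, direct encoding of an MDP code takes about $n(k+\delta)$ multiplications per block, and the erasure decoders in \cite{TRS,LR,LPV} solve linear systems with up to $\Theta(N)$ unknowns.

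The design of MDP codes of low complexity was taken up by Dang, Lieb, Makkonen, Soto and Sprintson \cite{DLMSS} and continued in \cite{DLSS}. For $k>n-k=\delta$, so that $L=1$, they complete a Cauchy matrix $G_0$ over $\F_q$ to an MDP generator matrix $G_0+G_1z$ over $\F_{q^d}$ with $d=\lfloor\delta^2/4\rfloor+1$. Their encoder takes $\Oh(dn\log^2n)$ operations in $\F_q$ per block, and \cite{DLMSS} leaves the decoding complexity for future work. This raises the question of how fast MDP codes can be encoded and decoded in general, and in particular when the memory is large.

Our main contribution is that both encoding and erasure decoding can be done in quasi-linear time for all $(n,k,\delta)$. We complete a Cauchy matrix over $\F_q$, where $q\geq 2n$, to an MDP code over $\F_{q^d}$ with $d=L\lfloor\delta^2/4\rfloor+1$. A block of this code consists of $nd$ elements of $\F_q$. Its encoder and its sliding window decoder each use $nd(\log N)^{3+o(1)}$ operations in $\F_q$ per block. To the best of our knowledge, no quasi-linear decoder was known for any family of MDP codes with unrestricted $L$, even for $n=2$ and $k=1$. We further prove that every MDP code needs $\Omega(\min\{k,n-k\}\log L)$ field operations per block to be encoded, and that this is attained at every fixed rate up to a factor $(\log L)^{o(1)}$. Thus, at a fixed rate, MDP codes with linear-time encoders exist exactly when $L$ is bounded.

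The codes are a variant of the weighted Reed--Solomon codes of Alfarano, Napp, Neri and Requena \cite{ANNR}, and the novelty lies in the algorithms. The decoder solves its linear system over a power series ring, one coefficient at a time, as in Dixon's method \cite{Dixon} and in zigzag decoding \cite{SG}. Done directly, this costs about $N^2$ operations per coefficient. The key step is to group the matrix entries by the size of their exponents. For every erasure pattern, each group splits into scaled Toeplitz blocks of small total size, and the degrees in these blocks are low enough for the online multiplication schedule of Fischer and Stockmeyer \cite{FS}.

Section~\ref{sec:pre} collects background material and fixes the cost model. Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:construct} the construction. The encoders and the decoder are given and analyzed in Section~\ref{sec:comp}.

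\section{Preliminaries}\label{sec:pre}

We assume $1\leq k<n$ and $\delta\geq1$. We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\lg x=\log_2(x+2)$, and $[a,b)$ denotes an interval of integers. For every integer $x$ we put $\binom x2=x(x-1)/2$. The notation $\Ot$ hides a fixed power of $\lg\lg N$.

A matrix is \textbf{superregular} if each of its square submatrices is invertible. A \textbf{Cauchy matrix} has entries $1/(x_i-y_j)$, with all $x_i$ and $y_j$ distinct. Such a matrix is superregular, and one of size $n\times n$ exists over $\F_q$ whenever $q\geq2n$.

\begin{definition}
An $(n,k,\delta)$ \textbf{convolutional code} over a finite field $\F$ is the set of all $v(z)=u(z)G(z)$ with $u(z)\in\F[z]^k$. Here the \textbf{generator matrix} $G(z)=\sum_lG_lz^l\in\F[z]^{k\times n}$ has rank $k$, and $\delta$ is the largest degree of its $k\times k$ minors. As usual, we assume that $G_0$ has rank $k$.
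\end{definition}

The coefficients $u_t$ and $v_t$ of $z^t$ are the message block and the code block at time $t$. They satisfy $(v_0,\dots,v_j)=(u_0,\dots,u_j)G_j^c$ with the \textbf{sliding generator matrix}
\[
G_j^c=\begin{pmatrix}G_0&\cdots&G_j\\&\ddots&\vdots\\\mathbf 0&&G_0\end{pmatrix}.
\]

\begin{definition}
The \textbf{$j$-th column distance} $d_j^c$ is the least Hamming weight of $(v_0,\dots,v_j)$ over all codewords with $v_0\neq0$. The code is \textbf{MDP} if $d_L^c=(n-k)(L+1)+1$.
\end{definition}

\begin{definition}\label{def:selection}
A \textbf{selection} of length $T$ is a tuple of sets $J_0,\dots,J_{T-1}\subseteq[n]$ such that the numbers
\[
C_t=|J_0|+\dots+|J_{t-1}|,\qquad 0\leq t\leq T,
\]
satisfy $C_t\leq kt$ for all $t$ and $C_T=kT$. It determines the square submatrix of $G_{T-1}^c$ that takes the columns $J_t$ from block $t$. The determinant of this submatrix is a \textbf{non-trivial minor}.
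\end{definition}

\begin{theorem}\cite{GRS}\label{thm:criterion}
A convolutional code is MDP if and only if, for every $T\leq L+1$, all non-trivial minors of $G_{T-1}^c$ are nonzero.
\end{theorem}

We use the following model of an encoder.

\begin{definition}
Let $G(z)$ be a generator matrix over $\F_{q^d}$, and represent each element of $\F_{q^d}$ by $d$ elements of $\F_q$. An \textbf{online encoder} over $\F_q$ is a straight-line program divided into rounds $t=0,1,\dots$. In round $t$ it receives $u_t$ and computes $v_t$. Each operation applies a function $\F_q^2\to\F_q$ to two values that were received or computed before. Every coordinate of $v_t$ is the result of an operation of round $t$, possibly a copy. The \textbf{cost per block} is the upper limit, as $T\to\infty$, of the average number of operations in the first $T$ rounds.
\end{definition}

Taking $d=1$ counts operations in the field of the code. Arbitrary functions are allowed for the sake of the lower bound. Our algorithms use only field arithmetic and precomputed constants. They rely on the following standard results, where $\Mul(m)=m\lg m\lg\lg m$.

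\begin{theorem}\cite{GG,Pan}\label{thm:arith}
The following bounds on the number of arithmetic operations hold over every field.
\begin{itemize}
\item[(a)] Multiplication and division with remainder of polynomials of degree $\Oh(m)$ cost $\Oh(\Mul(m))$. Multiplication of bivariate polynomials of degrees $\Oh(m)$ and $\Oh(m')$ in the two variables costs $\Oh(\Mul(mm'))$.
\item[(b)] Inversion modulo a polynomial of degree $m$ costs $\Oh(\Mul(m)\lg m)$. The same bound holds for finding a fraction $P/Q$ in lowest terms from the first $m$ coefficients of its power series, given that $Q(0)\neq0$, $\deg P<m'$ and $\deg Q\leq m-m'$ for a known $m'$.
\item[(c)] Multiplying a vector by an $m\times m$ Cauchy matrix or by its inverse costs $\Oh(\Mul(m)\lg m)$.
\end{itemize}
\end{theorem}

\section{A lower bound on the encoding complexity of MDP codes}\label{sec:lower}

We first show that the cost per symbol has to grow with $L$, whichever MDP code and field are used. The proof applies the information transfer method of P\u{a}tra\c{s}cu and Demaine \cite{PD}, which was used for online convolution in \cite{CJ}.

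\begin{theorem}\label{thm:lower}
Let $G(z)$ generate an $(n,k,\delta)$ MDP code over $\F_{q^d}$. Every online encoder for $G(z)$ over $\F_q$ has cost per block at least
\[
\frac d4\,\min\{k,n-k\}\,\lfloor\log_2(L+1)\rfloor .
\]
\end{theorem}

\begin{proof}
Put $\kappa=\min\{k,n-k\}$ and $\ell=\lfloor\log_2(L+1)\rfloor$. For $h\in\{1,2,4,\dots,2^{\ell-1}\}$ and $p\geq0$, consider the intervals of rounds
\[
I=[2ph,(2p+1)h),\qquad I'=[(2p+1)h,(2p+2)h).
\]
Set all message blocks outside $I$ to zero. Then $(v_I,v_{I'})=(u_I,\mathbf 0)G_{2h-1}^c$.

Choose $k-\kappa$ columns in each of the first $h$ blocks of $G_{2h-1}^c$, and $k+\kappa$ columns in each of the last $h$ blocks. This is a selection of length $2h\leq L+1$. By Theorem~\ref{thm:criterion}, the first $kh$ rows of the resulting submatrix are independent. Only $(k-\kappa)h$ of its columns belong to $I$, so the map $u_I\mapsto v_{I'}$ has rank at least $\kappa h$. Hence $v_{I'}$ takes at least $q^{d\kappa h}$ values.

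The values from rounds before $I$ are constant, and so are the inputs received during $I'$. Therefore $v_{I'}$ is a function of those operands in rounds of $I'$ that were received or computed in rounds of $I$. There must be at least $d\kappa h$ such operands.

For two rounds $s<t$, at most one of the pairs $(I,I')$ has $s\in I$ and $t\in I'$. So no operand is counted twice. If $2^\ell$ divides $T$, the first $T$ rounds thus contain at least
\[
\sum_h\frac{T}{2h}\,d\kappa h=\frac{d\kappa\ell T}{2}
\]
operands. Each operation has two operands, and the claim follows.
\end{proof}

\section{Construction}\label{sec:construct}

Let $V\in\F_q^{n\times n}$ be superregular. We denote its rows by $V_0,\dots,V_{n-1}$ and read row indices modulo $n$. Put
\begin{equation}\label{eq:d}
d=L\lfloor\delta^2/4\rfloor+1,
\end{equation}
and let $\alpha\in\F_{q^d}$ be nonzero and of degree $d$ over $\F_q$. Since $\delta<N$, we have $d\leq N^3$. For an integer $e=lk+p$ with $0\leq p<k$, define
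\[
\phi(e)=k\binom l2+lp,\qquad\text{so that}\qquad\phi(e+k)-\phi(e)=e .
\]
For $l\geq0$ and $0\leq i<k$, put $e=lk+k-1-i$ and define row $i$ of $G_l$ as
\begin{equation}\label{eq:G}
(G_l)_i=\begin{cases}\alpha^{\phi(e)}V_e&\text{if }e<k+\delta,\\ \mathbf 0&\text{otherwise.}\end{cases}
\end{equation}
In particular, $G_0$ consists of $k$ rows of $V$.

\begin{remark}
The weights $\alpha^{\phi(e)}$ are those of weighted Reed--Solomon codes \cite{ANNR}, where the rows of a Vandermonde matrix take the place of the $V_e$. Reusing the rows of one square matrix gives a factorization $G(z)=S(z)V$, in which $S(z)$ has only $k+\delta$ nonzero coefficients in total.
\end{remark}

It is convenient to number the message symbols consecutively. Let $m_r$ be coordinate $i$ of $u_s$, where $r=ks+i$ and $0\leq i<k$. Put
\[
e(r,t)=k(t+1)-1-r,\qquad
\mathcal B=\{(r,t)\in\mathbb N_0^2\mid kt-\delta\leq r<k(t+1)\}.
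\]
Then \eqref{eq:G} says that
\begin{equation}\label{eq:enc}
v_t=\sum_{r:\,(r,t)\in\mathcal B}m_r\,\alpha^{\phi(e(r,t))}\,V_{e(r,t)} .
\end{equation}

Fix a selection $J_0,\dots,J_{T-1}$ of length $T\leq L+1$. We bring its submatrix into a form that yields both the MDP property and the decoder.

\begin{lemma}\label{lem:backlog}
For $0\leq t\leq T$ we have $kt-\delta\leq C_t\leq kt$.
\end{lemma}

\begin{proof}
The upper bound is part of Definition~\ref{def:selection}. From $C_t\geq0$ and $C_t\geq kT-n(T-t)$ we get
\[
kt-C_t\leq\min\{kt,\,(n-k)(T-t)\}.
\]
If both terms exceeded $\delta$, then $t\geq\lfloor\delta/k\rfloor+1$ and $T-t\geq\lfloor\delta/(n-k)\rfloor+1$. This would give $T\geq L+2$.
\end{proof}

For $0\leq r<kT$ and $0\leq t<T$, define $\psi=\psi^-+\psi^+$ by
\[
\psi^-(r,t)=\sum_{s=1}^{t}(C_s-r)_+,\qquad
\psi^+(r,t)=\sum_{s=t+1}^{T-1}(r-C_s)_+ .
\]
The sequence $(C_s)$ is nondecreasing. Hence at most one of $\psi^-(r,t)$ and $\psi^+(r,t)$ is nonzero, and
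\begin{equation}\label{eq:zero}
\psi(r,t)=0\iff C_t\leq r\leq C_{t+1}.
\end{equation}
For $1\leq t<T$ we have
\begin{equation}\label{eq:diff}
\psi(r,t)-\psi(r,t-1)=C_t-r,\qquad
\phi(e(r,t))-\phi(e(r,t-1))=kt-1-r,
\end{equation}
and the second identity holds for all $r$ and $t$. It follows that
\begin{equation}\label{eq:scaling}
\phi(e(r,t))=\psi(r,t)+\lambda_r+\nu_t,
\end{equation}
where $\lambda_r=\phi(e(r,0))-\psi(r,0)$ and $\nu_t=\sum_{s=1}^t(ks-1-C_s)$. These integers are $\Oh(N^2)$ in absolute value.

Let $\xi$ be an indeterminate. Define $M(\xi)\in\F_q[\xi]^{kT\times kT}$, with rows indexed by $r$ and columns by the pairs $(t,j)$ with $j\in J_t$, by
\[
M(\xi)_{r,(t,j)}=\begin{cases}\xi^{\psi(r,t)}\,V_{e(r,t),j}&\text{if }(r,t)\in\mathcal B,\\0&\text{otherwise.}\end{cases}
\]
By \eqref{eq:enc} and \eqref{eq:scaling}, the selected submatrix of $G_{T-1}^c$ arises from $M(\alpha)$ by multiplying row $r$ by $\alpha^{\lambda_r}$ and column $(t,j)$ by $\alpha^{\nu_t}$.

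\begin{lemma}\label{lem:M}
The matrix $M(\xi)$ has the following properties.
\begin{itemize}
\item[(a)] With row blocks $R_t=[C_t,C_{t+1})$, the matrix $M(0)$ is block lower triangular. Its diagonal blocks are square submatrices of $V$, up to the order of the rows. The columns of block $t$ vanish outside the rows $R_t\cup\{C_{t+1}\}$.
\item[(b)] Every minor of $M(\xi)$, of any size, has degree at most $3d$.
\item[(c)] The determinant of $M(\xi)$ has degree less than $d$. It is nonzero at $\xi=0$ and at $\xi=\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The statements on zero entries follow from \eqref{eq:zero}. If $r\in R_t$, then $(r,t)\in\mathcal B$ by Lemma~\ref{lem:backlog}. The set $R_t$ consists of $|J_t|\leq n$ consecutive integers, so the indices $e(r,t)$ with $r\in R_t$ are distinct modulo $n$. This identifies the diagonal blocks.

(b) A nonzero term in the Leibniz expansion of a minor assigns to each of its rows $r$ a block $t_r$ with $(r,t_r)\in\mathcal B$. The degree of this term is $\sum_r\psi(r,t_r)=\sum_{s=1}^{T-1}D_s$, where
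\[
D_s=\sum_{r:\,t_r\geq s,\ r<C_s}(C_s-r)+\sum_{r:\,t_r<s,\ r\geq C_s}(r-C_s).
\]
If $t_r\geq s$, then $r\geq ks-\delta$. If $t_r<s$, then $r<ks$. Together with Lemma~\ref{lem:backlog}, this shows that all rows occurring in $D_s$ lie in $[ks-\delta,ks)$. As $ks-\delta\leq C_s\leq ks$, we obtain $D_s\leq\delta(\delta+1)/2$. For $\delta\geq2$ this is at most $3\lfloor\delta^2/4\rfloor$, so the degree is at most $3d$. For $\delta=1$ the degree is at most $L\leq2$.

(c) In a term of the full determinant, exactly $C_s$ rows have $t_r<s$. Hence the two sums in $D_s$ have the same number $p$ of summands. So $D_s$ is a sum of $p$ distinct elements of $[ks-\delta,ks)$ minus a sum of $p$ others, which gives
\[
D_s\leq p(\delta-p)\leq\lfloor\delta^2/4\rfloor .
\]
Therefore $\deg\det M(\xi)\leq L\lfloor\delta^2/4\rfloor<d$. By (a) and the superregularity of $V$, we have $\det M(0)\neq0$. A nonzero polynomial over $\F_q$ of degree less than $d$ does not vanish at $\alpha$.
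\end{proof}

\begin{theorem}\label{thm:MDP}
For all $n,k,\delta$ and every superregular $V\in\F_q^{n\times n}$, the matrix $G(z)$ defined by \eqref{eq:G} generates an $(n,k,\delta)$ MDP code over $\F_{q^d}$, with $d$ as in \eqref{eq:d}.
\end{theorem}

\begin{proof}
The degree of row $i$ of $G(z)$ is one less than the number of $e\in[0,k+\delta)$ with $e\equiv k-1-i\pmod k$. So the row degrees add up to $\delta$. The leading coefficients of the rows are nonzero multiples of $V_\delta,\dots,V_{\delta+k-1}$, which are independent. Hence the code has degree $\delta$, and $G_0$ has rank $k$ because it consists of $k$ distinct rows of $V$. By Lemma~\ref{lem:M}(c), all non-trivial minors of $G_{T-1}^c$ are nonzero for $T\leq L+1$. Theorem~\ref{thm:criterion} completes the proof.
\end{proof}

\section{Computational complexity}\label{sec:comp}

Both the encoder and the decoder treat the $n$ residue classes of $r$ modulo $n$ separately. For a fixed residue $a\in[0,n)$ we write $r=a+ni$ and work in the $(i,t)$-plane. We begin with two lemmas used by both algorithms. The first is the dyadic decomposition that underlies fast partial Fourier transforms \cite{YF}.

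Let $\Gamma=[0,T')\times[0,T)$ with $T'\leq T$. A set $P\subseteq\Gamma$ is \textbf{monotone} if, together with $(i,t)$, it contains every $(i',t')\in\Gamma$ with $i'\leq i$ and $t'\geq t$. A \textbf{staircase} is a difference $P\setminus P'$ of two monotone sets. Unions and intersections of monotone sets are monotone, so the intersection of two staircases is a staircase. A \textbf{dyadic square} of side $h$, where $h$ is a power of two, is a set $[ph,(p+1)h)\times[p'h,(p'+1)h)$.

\begin{lemma}\label{lem:stairs}
The maximal dyadic squares contained in a staircase in $\Gamma$ partition that staircase. For each $h\leq T$, only $\Oh(T/h)$ of them have side $h$.
\end{lemma}

\begin{proof}
Two dyadic squares are nested or disjoint, which gives the partition. Let the staircase be $P\setminus P'$. Consider the dyadic square of side $2h$ containing a maximal square of side $h$. Either it is not contained in $\Gamma$, or it is \emph{split} by $P$ or $P'$, meaning that it has points both inside and outside that set.

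There are $\Oh(T/h)$ squares of side $2h$ that meet $\Gamma$ without lying in it. Now take two squares of side $2h$ in $\Gamma$ with the same value of $p+p'$. All points of one have smaller $i$ and larger $t$ than all points of the other. If the latter square meets a monotone set, the former lies inside that set. So each of $P$ and $P'$ splits at most one square for each of the $\Oh(T/h)$ values of $p+p'$. Every square of side $2h$ contains four squares of side $h$, and the bound follows.
\end{proof}

The second lemma is Bluestein's identity \cite{Bluestein}, together with a bound on the exponents that is essential for decoding. Call an integer-valued function $\chi$ a \textbf{chirp} if $\chi(r,t)+rt$ is the sum of a function of $r$ and a function of $t$. By \eqref{eq:diff}, both $\psi(r,t)$ and $\phi(e(r,t))$ are chirps.

\begin{lemma}\label{lem:square}
Let $\chi$ be a chirp, and put $\chi_{ij}=\chi(r_0+ni,t_0+j)$ for $0\leq i,j<h$. Suppose that $0\leq\chi_{ij}\leq B$ for all $i,j$, where $B\geq1$.
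\begin{itemize}
\item[(a)] For $x_0,\dots,x_{h-1}\in\F_{q^d}$, the $h$ sums $\sum_ix_i\alpha^{\chi_{ij}}$ can be computed with $\Oh(\Mul(h))$ operations in $\F_{q^d}$, given the powers of $\alpha$ with exponents of absolute value $\Oh(B)$.
\item[(b)] For $x_0,\dots,x_{h-1}\in\F_q[\xi]$ of degree at most $B$, the $h$ polynomials $\sum_ix_i\xi^{\chi_{ij}}$ can be computed with $\Oh(\Mul(hB))$ operations in $\F_q$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\chi$ is a chirp, $\chi_{ij}=\chi_{i0}+\chi_{0j}-\chi_{00}-nij$. Taking $i=j=h-1$ shows that $n(h-1)^2\leq2B$. From $-ij=\binom{j-i}2-\binom j2-\binom{i+1}2$ we get
\[
\chi_{ij}=\sigma_i+\tau_j+n\binom{j-i}{2},\qquad
\sigma_i=\chi_{i0}-n\binom{i+1}2,\qquad
\tau_j=\chi_{0j}-\chi_{00}-n\binom j2 .
\]
Each of the three binomial terms is at most $n(h-1)^2$, so all these exponents are $\Oh(B)$ in absolute value. The sum $\sum_ix_i\xi^{\chi_{ij}}$ equals $\xi^{\tau_j}$ times the coefficient of $y^j$ in the product of Laurent polynomials
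\[
\Big(\sum_{i=0}^{h-1}x_i\xi^{\sigma_i}y^i\Big)\Big(\sum_{|l|<h}\xi^{n\binom l2}y^l\Big).
\]
The factors have exponents $\Oh(h)$ in $y$ and $\Oh(B)$ in $\xi$, so (b) follows from Theorem~\ref{thm:arith}(a). For (a), replace $\xi$ by $\alpha$.
\end{proof}

We can now describe the encoder.

\begin{theorem}\label{thm:enc}
Suppose that a vector can be multiplied by $V$ with $c(V)$ linear operations. Then the code of Section~\ref{sec:construct} has an online encoder that uses
\[
\Oh\big(T\,[\,n\lg^2L\,\lg\lg L+c(V)\,]\big)
\]
operations in $\F_{q^d}$ in its first $T$ rounds, for every $T\geq1$. If $V$ is a Cauchy matrix, these rounds cost $\Ot(Tnd\lg L\lg^2N)$ operations in $\F_q$.
\end{theorem}

\begin{proof}
For $a\in[0,n)$ put $\mathcal B_a=\{(i,t)\mid(a+ni,t)\in\mathcal B\}$. By \eqref{eq:enc},
\[
v_t=\sum_{a=0}^{n-1}w_{t,a}V_{e(a,t)},\qquad
w_{t,a}=\sum_{i:\,(i,t)\in\mathcal B_a}m_{a+ni}\,\alpha^{\phi(e(a+ni,t))}.
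\]
Once the $w_{t,a}$ are known, $v_t$ costs one multiplication by $V$.

Partition $\mathcal B_a$ into its maximal dyadic squares. A message symbol affects at most $\lceil\delta/k\rceil+1\leq L+2$ blocks, so the sides are at most $L+2$. We process a square $[i_0,i_0+h)\times[t_0,t_0+h)$ in round $t_0$, before $v_{t_0}$ is computed. All its message symbols have been received by then, since $(i,t_0)\in\mathcal B_a$ for each of its indices $i$. We compute its contributions to $w_{t_0,a},\dots,w_{t_0+h-1,a}$ by Lemma~\ref{lem:square}(a) and add them to running sums.

Every $(i,t)\in\mathcal B_a$ satisfies $i\leq t$. Hence the squares processed in the first $T$ rounds are maximal dyadic squares of the staircase $\mathcal B_a\cap[0,2T)^2$. By Lemma~\ref{lem:stairs}, their total cost over all residues is
\[
\Oh\Big(n\sum_{h\leq L+2}\frac Th\,\Mul(h)\Big)=\Oh(Tn\lg^2L\,\lg\lg L),
\]
where $h$ runs over powers of two. This proves the first claim.

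Each of these operations costs $\Oh(\Mul(d))=\Ot(d\lg N)$ operations in $\F_q$. Multiplying a vector over $\F_{q^d}$ by a Cauchy matrix over $\F_q$ costs $\Oh(d\,\Mul(n)\lg n)$ operations in $\F_q$. This gives the second claim.
\end{proof}

A different choice of $V$ brings the cost of encoding close to the bound of Theorem~\ref{thm:lower}. Let $E(n,k,\delta)$ be the infimum of the cost per block, counted in the field of the code, over all finite fields, all generator matrices of $(n,k,\delta)$ MDP codes and all online encoders.

\begin{theorem}\label{thm:optimal}
For all parameters we have $n\leq E(n,k,\delta)=\Oh(n\lg^2L\,\lg\lg L)$. For every rational $R\in(0,1)$ there are constants $c,c'>0$ such that, whenever $k/n=R$,
\[
c\,n\lg L\ \leq\ E(n,k,\delta)\ \leq\ n\lg L\cdot\exp\big(c'\sqrt{\lg\lg L}\big).
\]
\end{theorem}

\begin{proof}
Each round has $n$ outputs. Together with Theorem~\ref{thm:lower}, this gives the lower bounds.

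For the upper bounds we recall an observation of Valiant \cite{Valiant}. There is an acyclic directed graph with $n$ inputs, $n$ outputs and $\Oh(n)$ edges in which, for every $p$, any $p$ inputs are joined to any $p$ outputs by $p$ vertex-disjoint paths. Label its edges with distinct indeterminates and regard it as a linear circuit. Each minor of the matrix it computes is a nonzero polynomial: set the labels to $1$ on a suitable system of paths and to $0$ elsewhere. Over every sufficiently large $\F_q$, the labels can therefore be chosen so that the matrix is superregular. This gives $V$ with $c(V)=\Oh(n)$, and Theorems~\ref{thm:MDP} and~\ref{thm:enc} prove the first upper bound.

Now let $R=k_0/n_0$ in lowest terms. As $l$ varies, $lk$ takes $n_0$ values modulo $n$. So in the factorization $G(z)=S(z)V$, each row of $S(z)$ has at most $n_0$ nonzero entries, all of degree less than $m=L+2$.

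By a theorem of van der Hoeven \cite{vdH}, the first $2m$ coefficients of a product of two power series can be computed online with $m\lg m\cdot\exp(\Oh(\sqrt{\lg\lg m}))$ operations, provided the field has a root of unity whose order is a sufficiently large power of two. Online means that coefficient $t$ of the product is output before coefficient $t+1$ of either factor is read. We take for $q$ a large prime that is congruent to $1$ modulo such a power of two.

To multiply a stream by an entry of $S(z)$, cut the stream into pieces of length $m$, multiply each piece online, and add the overlapping results. Doing this for the at most $n_0k$ nonzero entries, and then multiplying by $V$, gives the second upper bound.
\end{proof}

We turn to decoding, and assume from now on that $V$ is a Cauchy matrix. The main step is the following.

\begin{theorem}\label{thm:solve}
Given any selection of length $T\leq L+1$ and the selected symbols of $v_0,\dots,v_{T-1}$, the message blocks $u_0,\dots,u_{T-1}$ can be computed with $\Ot(Tnd\lg L\lg^2N)$ operations in $\F_q$. No precomputation depending on the selection is needed.
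\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to power series.}
Put $x_r=\alpha^{\lambda_r}m_r$ and $y_{(t,j)}=\alpha^{-\nu_t}v_{t,j}$. By \eqref{eq:scaling}, we have to solve $xM(\alpha)=y$. Write $y=Y(\alpha)$, where the entries of $Y(\xi)$ are polynomials over $\F_q$ of degree less than $d$, and put
\[
X(\xi)=Y(\xi)M(\xi)^{-1}.
\]
By Cramer's rule and Lemma~\ref{lem:M}, each $X_r$ is a fraction with numerator of degree less than $4d$ and denominator of degree less than $d$. The denominator vanishes neither at $0$ nor at $\alpha$. Hence $X_r\in\F_q[[\xi]]$ and $x_r=X_r(\alpha)$.

By Theorem~\ref{thm:arith}(b), we can recover this fraction from the first $5d$ coefficients of $X_r$, and evaluate it at $\alpha$, with $\Oh(\Mul(d)\lg d)$ operations. Each scaling by $\alpha^{-\lambda_r}$ or $\alpha^{-\nu_t}$ costs $\Oh(\Mul(d)\lg N)$ by repeated squaring. Altogether this is $\Ot(Tnd\lg^2N)$. It remains to compute $X$ modulo $\xi^{5d}$.

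\emph{Step 2: One coefficient at a time.}
We write $F^{(\mu)}$ for the coefficient of $\xi^\mu$ in $F$, and $V_{e,J}$ for the restriction of $V_e$ to the columns $J$. For $0\leq t<T$ and $0\leq a<n$, put
\[
W_{t,a}=\sum_{\substack{r\equiv a\ (\mathrm{mod}\ n)\\(r,t)\in\mathcal B,\ \psi(r,t)>0}}X_r\,\xi^{\psi(r,t)} .
\]
Let $Y_t$ be the part of $Y$ that belongs to block $t$. Comparing coefficients in $XM=Y$ gives
\begin{equation}\label{eq:lift}
\sum_{\substack{r:\,(r,t)\in\mathcal B\\ \psi(r,t)=0}}X_r^{(\mu)}\,V_{e(r,t),J_t}
=Y_t^{(\mu)}-\sum_{a=0}^{n-1}W_{t,a}^{(\mu)}\,V_{e(a,t),J_t}.
\end{equation}
Suppose that all $W_{t,a}^{(\mu)}$ are known. The right-hand side then costs one multiplication by $V$ for each $t$. The matrix of the system \eqref{eq:lift} is $M(0)$. By Lemma~\ref{lem:M}(a), we can solve it for $t=T-1,\dots,0$ in turn, each time subtracting a known multiple of at most one row and solving one Cauchy system of size $|J_t|\leq n$. Over all $\mu<5d$, this costs $\Oh(dT\,\Mul(n)\lg n)=\Ot(Tnd\lg^2N)$.

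\emph{Step 3: Grouping the exponents.}
We still have to compute each $W_{t,a}^{(\mu)}$ before it is needed. Terms with $\psi(r,t)\geq5d$ play no role. Fix a residue $a$ and consider the grid
\[
\Gamma=\{(i,t)\mid 0\leq a+ni<kT,\ 0\leq t<T\},
\]
in which $i$ takes at most $T$ values. We view $\psi^-$ and $\psi^+$ as functions on $\Gamma$. For a power of two $\Delta<5d$, let $\mathcal S^{\pm}_{a,\Delta}$ be the set of points of $\mathcal B_a\cap\Gamma$ at which $\Delta\leq\psi^\pm<2\Delta$. These sets are pairwise disjoint and cover all relevant terms of the $W_{t,a}$. On each of them, $\Delta\leq\psi<2\Delta$.

The function $\psi^-$ is nonincreasing in $r$ and nondecreasing in $t$, and the opposite holds for $\psi^+$. Hence the sets $\{\psi^-\geq B\}$ and $\{\psi^+<B\}$ are monotone for every $B$. Since $\mathcal B_a\cap\Gamma$ is a staircase, so is each $\mathcal S^\pm_{a,\Delta}$. We partition it into dyadic squares by Lemma~\ref{lem:stairs}.

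\emph{Step 4: The schedule.}
We keep a running sum for each $W_{t,a}$, initially zero, and compute $X^{(\mu)}$ for $\mu=0,1,\dots,5d-1$ from \eqref{eq:lift}. After computing $X^{(\mu)}$, we do the following for each power of two $\Delta<5d$ that divides $\mu+1$. Write $\mu+1=(p+1)\Delta$ and form the polynomials
\[
Z_r=\sum_{s=0}^{\Delta-1}X_r^{(p\Delta+s)}\xi^s .
\]
For each square of each $\mathcal S^\pm_{a,\Delta}$, we apply Lemma~\ref{lem:square}(b) with $B=2\Delta$. This gives, for every $t$ in the square, the sum $\sum_rZ_r\xi^{\psi(r,t)}$ over the rows of the square. We multiply this sum by $\xi^{p\Delta}$ and add it to the running sum for $W_{t,a}$.

Since $\psi\geq\Delta$ on these squares, the update indexed by $(\Delta,p)$ changes only coefficients of index at least $(p+1)\Delta$. It is performed before $X^{((p+1)\Delta)}$ is computed. By induction on $\mu$, the running sums therefore hold the correct values $W_{t,a}^{(\mu)}$ when \eqref{eq:lift} is solved for $X^{(\mu)}$.

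By Lemmas~\ref{lem:stairs} and~\ref{lem:square}, one update costs
\[
\Oh\Big(n\sum_{h\leq T}\frac Th\,\Mul(h\Delta)\Big)=\Ot(Tn\Delta\lg L\lg N),
\]
where $h$ runs over powers of two. There are at most $5d/\Delta$ updates for each of the $\Oh(\lg N)$ values of $\Delta$. Their total cost is $\Ot(Tnd\lg L\lg^2N)$.

Finally, the table of $\psi$ and all partitions into squares can be found by scanning the grids. This takes $\Oh(nT^2\lg N)$ operations on integers of $\Oh(\lg N)$ bits. As $T\leq L+1\leq d+2$, the number of these operations is also within the stated bound.
\end{proof}

An MDP code has $d_L^c-1=(L+1)(n-k)$, and this is the largest number of erasures per window that the column distances can guarantee to recover \cite{TRS}. Our main theorem attains it in quasi-linear time.

\begin{theorem}\label{thm:main}
Let $1\leq k<n$ and $\delta\geq1$, and let $q\geq2n$ be a prime power. Let $V$ be a Cauchy matrix over $\F_q$, and consider the $(n,k,\delta)$ MDP code over $\F_{q^d}$ defined by \eqref{eq:G}. Suppose that at most $(L+1)(n-k)$ symbols are erased in any $L+1$ consecutive blocks. Then there is a deterministic decoder that outputs each message block $u_t$ by time $t+L$. For every $T\geq1$, the encoder and the decoder each use
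\[
\Ot(Tnd\lg L\lg^2N)
\]
operations in $\F_q$ on the first $T$ blocks.
\end{theorem}

\begin{proof}
The encoder is given by Theorem~\ref{thm:enc}. The decoder works in consecutive segments and runs its own copy of this encoder on the message blocks it has recovered.

Suppose that all message blocks before time $t_0$ are known. The decoder waits for the least $T_0\geq1$ such that the blocks in $[t_0,t_0+T_0)$ contain at least $kT_0$ unerased symbols. By assumption, $T_0\leq L+1$. Discard unerased symbols from the last of these blocks until exactly $kT_0$ remain. By the minimality of $T_0$, their positions form a selection.

To remove the influence of the earlier message blocks, the decoder runs the rounds $[t_0,t_0+T_0)$ of its encoder with zero input and subtracts the output from the received symbols. By linearity and time invariance, what remains are the selected symbols of
\[
(u_{t_0},\dots,u_{t_0+T_0-1})\,G^c_{T_0-1}.
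\]
Theorem~\ref{thm:solve} now recovers these $T_0$ message blocks, each with delay at most $L$. The decoder then restores the values that the trial run overwrote, repeats the same rounds with the true input, and starts the next segment at time $t_0+T_0$.

The segments are disjoint, and each round of the encoder is executed at most twice. The bound follows from Theorems~\ref{thm:enc} and~\ref{thm:solve}.
\end{proof}

Table~\ref{tab:cost} compares these bounds with earlier ones. For $k>n-k=\delta$, Theorem~\ref{thm:main} has the same extension degree as \cite{DLMSS}, and it decodes at the cost that \cite{DLMSS} gives for encoding, up to powers of $\log\log n$. For the same parameters, Theorem~\ref{thm:optimal} lowers the encoding cost from $\Oh(n\log^2n)$ to the optimal $\Theta(n)$ operations in the field of the code. For bounded $L$, one can also obtain fast decoding from solvers for matrices of small displacement rank \cite{Pan}, but their cost per symbol grows polynomially with $L$.

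Our bounds are amortized over the stream, and the decoder treats erasures, not errors. The near-optimal encoders of Theorem~\ref{thm:optimal} use a non-explicit matrix $V$ over a large base field, and we do not claim fast decoding for them. It remains open whether $E(n,k,\delta)=\Theta(n\log L)$ at every fixed rate, and whether quasi-linear decoding for all $L$ is possible with a much smaller extension degree.

\begin{table}[t]
\centering
\begin{tabular}{l|ccc}
 & Parameters & Encoding & Erasure decoding\\ \hline
Direct products and Gaussian elimination & all & $N\lg N$ & $N^2\lg N$\\
Dang \emph{et al.} \cite{DLMSS} & $k>n-k=\delta$ & $\lg^2n$ & not treated\\
Theorem~\ref{thm:main} & all & $\lg L\lg^2N$ & $\lg L\lg^2N$\\
Lower bound (Theorem~\ref{thm:lower}) & fixed rate & $\Omega(\lg L)$ & \\
\end{tabular}
\caption{Operations in $\F_q$ per transmitted element of $\F_q$, for codes over $\F_{q^d}$ with $d$ polynomial in $N$. The upper bounds omit constants and powers of $\lg\lg N$.}
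\label{tab:cost}
\end{table}

\end{document}
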